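# WHEN MINIMUM-NORM ESTIMATES SUFFICE FOR IN-CONTEXT LEARNING: EXACT PRETRAINING EXPONENTS IN INVERSE LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two-stage learners for inverse linear regression replace each underdetermined pretraining task by its minimum-norm least-squares estimate (mLSE) and discard the data. We determine the cost of this step when the target prior is an arbitrary sub-Gaussian law. Although an mLSE does not reveal which subspace was measured, its distribution determines the distribution of the full context, with Hölder stability of every order below one. The minimax target excess Bayes risk from $M$ tasks is $M^{-1/2+o(1)}$, whether the learner keeps the contexts or only their mLSEs. The answer changes when pretraining includes a nondegenerate Gaussian source and the goal is the pooled Bayes rule. As the source broadens, the exponent for full contexts rises to $1$, whereas the exponent for mLSEs passes through two transitions and stops at $1/\sqrt2$. We prove matching upper and lower bounds for every source covariance.

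## 1 INTRODUCTION

In-context learning (ICL) of inverse linear regression (ILR) asks for a task vector $w\in\mathbb R^d$ given $n<d$ noisy linear measurements. The missing information must come from a prior learned across tasks. Lu & Yu (2025) and Anonymous (2027) study learners that compute one mLSE per task, fit a prior to these vectors, and apply its posterior mean to new contexts. The latter work shows that the covariance of the mLSEs retains the prior eigenspaces. For an equal-variance Gaussian target, this yields the Bayes rule as long as source tasks do not close an eigengap.

A non-Gaussian Bayes rule depends on more than a covariance, and the mLSE discards a great deal. It records neither the row space of the design nor its singular values. We ask whether the Bayes rule can still be learned from mLSEs alone, and how many additional tasks this takes.

Our starting point is an identity in distribution: an mLSE is a uniformly random projection of the task vector plus independent Student noise. We show that the projection can be undone at polynomial cost in frequency, even though it is never observed. The Student noise then determines the rates.

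**Informal main result.** Suppose a fraction $\nu<1$ of the tasks comes from a known source $\mathcal N(0,\Sigma_s)$, and the rest from an unknown sub-Gaussian target with variance proxy $\lambda$. The learner is evaluated against the Bayes rule of either the target prior or the pooled prior. Define the *breadth* of the evaluation prior by

$$b:=\begin{cases}\lambda_{\min}(\Sigma_s)/\lambda,&\text{for the pooled risk with }\nu>0,\\0,&\text{for the target risk, or if }\nu=0.\end{cases}\tag{1}$$

The minimax excess risk is $M^{-\gamma+o(1)}$, with $\gamma$ given in Table 1.

Table 1: Exact minimax exponents. The two columns agree if and only if $b=0$.

| Breadth | Full contexts, $\gamma_{\rm ctx}(b)$ | mLSEs only, $\gamma_{\rm mLSE}(b)$ |
|---|---|---|
| $b=0$ | $1/2$ | $1/2$ |
| $0<b\le1$ | $1/(2-b)$ | $1/2$ |
| $1\le b\le1+1/\sqrt2$ | $1$ | $1-1/(2b)$ |
| $b\ge1+1/\sqrt2$ | $1$ | $1/\sqrt2$ |

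**Main contributions.**

1. *Population recovery.* If two mLSE laws are $\delta$ apart in total variation, the corresponding context laws are $O(\delta^\kappa)$ apart for every $\kappa<1$. This nearly reverses the data-processing inequality.
2. *Finite-sample exponents.* We prove every entry of Table 1. For the target risk, discarding the contexts costs nothing in the exponent. For the pooled risk at $b=1$, it squares the required number of tasks. For sufficiently broad sources, it raises that number to the power $\sqrt2$.

**Scope.** The results are information-theoretic, and the dimensions are fixed as $M$ grows.

### 1.1 Related Work

**Learned priors for ICL.** Wu et al. (2024) bound the task complexity of in-context regression with a Gaussian prior. Anonymous (2027) proves an excess risk of order $1/M$ for a Gaussian subspace prior below a mixing threshold, without knowledge of the source. That work leaves non-Gaussian priors open. We treat a nonparametric target class and take the source, if there is one, as known.

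**Empirical Bayes.** For Gaussian observations of the whole vector and light-tailed priors, the excess risk is $1/M$ up to logarithms (Jiang & Zhang, 2009; Polyanskiy & Wu, 2021). Soloff et al. (2021) extend the upper bound to known, positive-definite noise covariances in several dimensions. These upper bounds control excess risk by squared Hellinger distance, a comparison sharpened by Chen & Wu (2026). We show that both the comparison and the rate fail in underdetermined ILR.

**Recovery from projections.** Random-coefficient regression recovers a distribution from projections in observed directions (Beran & Hall, 1992; Hoderlein et al., 2010). Azizyan et al. (2018) recover a covariance from randomly projected vectors. Siahkoohi & Alemohammad (2026) study priors fitted to archived reconstructions when a fixed operator leaves a blind subspace. Our projection operator is a weighted Radon transform, and its reduction by spherical harmonics is classical (Cormack & Quinto, 1980; Quinto, 1983). We need, and prove, a polynomial lower bound on its multipliers that is uniform in the angular and radial frequencies.

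## 2 Setup and Bayesian Formulation

Fix $d\ge4$, $1\le n<d$, and $\sigma,\lambda>0$. A task with coefficient $w$ produces a context $(X,Y)$ and an mLSE $Z$:

$$Y=Xw+\varepsilon,\qquad Z=X^\dagger Y.$$

Here $X\in\mathbb R^{n\times d}$ has independent standard Gaussian entries, $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$, and $X,w,\varepsilon$ are independent.

**Assumption 1 (Target and source priors).** *The unknown target prior $G$ belongs to the class $\mathcal G$ of probability measures satisfying*

$$\int e^{\langle\eta,w\rangle}\,dG(w)\le2e^{\lambda|\eta|^2/2}\qquad(\eta\in\mathbb R^d).$$

*The $M$ pretraining tasks are independent, with coefficients drawn from $\bar G=(1-\nu)G+\nu\,\mathcal N(0,\Sigma_s)$. The parameters $\sigma$, $\lambda$, $\nu\in[0,1)$, and $\Sigma_s\succeq0$ are known. Family labels are not observed.*

The class contains every $\mathcal N(0,\Sigma_0)$ with $\Sigma_0\preceq\lambda I_d$ and is closed under mixtures. In particular, learning the pooled rule with an unknown source in $\mathcal G$ is covered by the case $\nu=0$.

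### 2.1 Excess risk and pretraining records

Let $\phi_\sigma$ be the density of $\varepsilon$. For a finite signed measure $f$, set

$$p_f(X,y)=\int\phi_\sigma(y-Xw)\,df(w),\qquad N_f(X,y)=\int w\,\phi_\sigma(y-Xw)\,df(w).$$

The Bayes rule of a prior $H$ is $w_H=N_H/p_H$. The excess Bayes risk of an inverse map $\hat w$ is

$$\mathcal E_H(\hat w)=\mathbb E_X\int|\hat w-w_H|^2\,p_H\,dy.$$

The *target risk* takes $H=G$, and the *pooled risk* takes $H=\bar G$.

Write $\mathsf C_H$ and $\mathsf Z_H$ for the laws of $(X,Y)$ and $Z$ when $w\sim H$. Both extend linearly to signed measures, and $\|\cdot\|_1$ denotes the total variation norm.

**Definition 2 (Minimax risks).** *For either choice of $H$, let $\mathfrak R_M^{\rm ctx}=\inf_{\hat w}\sup_{G\in\mathcal G}\mathbb E\,\mathcal E_H(\hat w)$, where $\hat w$ is learned from the $M$ pretraining contexts. Define $\mathfrak R_M^{\rm mLSE}$ in the same way for maps learned from $Z^1,\dots,Z^M$ alone.*

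Both kinds of learner see the full context at test time. Throughout, $\|X\|$ is the Frobenius norm. Constants $c,C>0$ may depend on the model parameters and on fixed auxiliary exponents, but not on $M$ or the unknown prior.

## 3 Population recovery of the Bayes rule

We first state how the mLSE law controls the Bayes rule, and then describe the inversion behind this result. Appendix A contains all proofs.

**Theorem 3 (Stable recovery from mLSEs).** *Let $G,G'\in\mathcal G$ and $\delta=\|\mathsf Z_G-\mathsf Z_{G'}\|_1$.*

*(a)* Context laws. *For every $0<\kappa<1$,*
$$\delta\le\|\mathsf C_G-\mathsf C_{G'}\|_1\le C\delta^\kappa.$$

*(b)* Bayes rules. *Let $(H,H')$ be $(G,G')$ or $(\bar G,\bar G')$, with $b$ as in (1). For every $0<\kappa<\gamma_{\rm mLSE}(b)$,*
$$\mathcal E_H(w_{H'})\le C\delta^{2\kappa}.$$

**Remark 4 (Origin of $1/\sqrt2$).** The proof makes the following calculation precise. In the mLSE law, a prior oscillation of frequency $\xi$ has squared amplitude about $e^{-2\sigma\xi}$. A test design with squared singular value $s$ in that direction retains squared amplitude $e^{-\sigma^2\xi^2/s}$, and it occurs with probability about $e^{-s/2}$. The largest product is $e^{-\sqrt2\sigma\xi}$. An oscillation that is barely detectable from $M$ mLSEs therefore contributes $M^{-1/\sqrt2}$ to the risk.

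### 3.1 Law of the mLSE and inversion of the random projection

Let $P$ be a uniformly random rank-$n$ orthogonal projector. Write $\mathcal P\mu$ for the law of $Pu$ when $u\sim\mu$ is independent of $P$, and extend $\mathcal P$ linearly.

Put $q=d-n+1\ge2$. Let $k$ be the Student law obtained by mixing $\mathcal N(0,\sigma^2S^{-1}I_d)$ over $S\sim\chi_q^2$. Its density, also denoted $k$, is proportional to $(\sigma^2+|u|^2)^{-(d+q)/2}$.

**Lemma 5 (Law of the mLSE).** *For every prior $H$, we have $\mathsf Z_H=\mathcal P(H*k)$. The characteristic function of $k$ is at least $e^{-\sigma|\xi|}$.*

When $d>n+1$, the noise part has covariance $\sigma^2nI_d/[d(d-n-1)]$. This is the noise term in the covariance identity of Anonymous (2027, Lemma 7).

The operator $\mathcal P$ commutes with rotations and dilations. Let $g_\ell$ be the degree-$\ell$ Gegenbauer polynomial for $S^{d-1}$, normalized by $g_\ell(1)=1$. The multipliers of $\mathcal P$ are

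$$m_\ell(s)=\mathbb E[t^sg_\ell(t)],\qquad t=|Pe_1|,\quad t^2\sim{\rm Beta}\big(\tfrac n2,\tfrac{d-n}2\big).$$

They are holomorphic and bounded by one on $\operatorname{Re}s>0$. They can vanish there, but they cannot be very small at $n+1$ consecutive points spaced by two.

**Lemma 6 (Multiplier bound).** *For all $\ell\ge0$ and $\tau\in\mathbb R$,*
$$\max_{0\le j\le n}\big|m_\ell(\tfrac12+2j+i\tau)\big|\ge c\,(1+\ell+|\tau|)^{-C}.$$

**Proposition 7 (Inversion of an unobserved projection).** *For every $0<\epsilon\le1/4$ there is an integer $r\ge1$ with the following property. If $\mu$ is a finite signed measure with a density and a finite first absolute moment, and $\varphi$ is smooth and supported in $\{1/2\le|u|\le2\}$, then*
$$\Big|\int\varphi\,d\mu\Big|\le C\|\varphi\|_{C^r}\int(1+|z|^{2\epsilon})\,d|\mathcal P\mu|(z).$$

For $f=G-G'$, define

$$\Phi(\zeta)=\int e^{i\zeta^\top w}df(w),\qquad[f]=\sup_{\xi\in\mathbb R^d}e^{-\sigma|\xi|}|\Phi(\xi)|.$$

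**Corollary 8 (Fourier control of the prior).** *For every $0<\kappa<1$ and $G,G'\in\mathcal G$, we have $[f]\le C\|\mathsf Z_f\|_1^\kappa$.*

## 4 Finite-sample estimation and minimax exponents

We retain the two-stage structure of the earlier estimators and replace the covariance fit by a likelihood fit.

**Definition 9 (Two-stage posterior estimator).** *Let $\mathcal G_M\subset\mathcal G$ be a smallest $M^{-3}$-net for the distance $\|\mathsf C_G-\mathsf C_{G'}\|_1$. Stage 1 selects the $\hat G\in\mathcal G_M$ whose pooled prior maximizes the likelihood of the available records. Stage 2 returns the posterior mean under $\hat G$ for the target risk, or under its pooled prior for the pooled risk.*

**Theorem 10 (Exact exponents).** *Under Assumption 1, for either risk and with $b$ as in (1),*
$$\mathfrak R_M^{\rm mLSE}=M^{-\gamma_{\rm mLSE}(b)+o(1)},\qquad\mathfrak R_M^{\rm ctx}=M^{-\gamma_{\rm ctx}(b)+o(1)},$$
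*where*
$$\gamma_{\rm mLSE}(b)=\min\Big\{1-\frac1{2\max(b,1)},\ \frac1{\sqrt2}\Big\},\qquad\gamma_{\rm ctx}(b)=\frac1{2-\min(b,1)}.$$
*The estimator in Definition 9 attains both rates.*

**Remark 11 (Failure of the Hellinger comparison).** The lower bound for contexts moves mass between the two ends of a cylinder. Under almost every design, the images of the ends cancel except where the image of the heavier wall covers them. Yet a context that points to the middle of the ends makes the Bayes rule depend on their relative mass. For $b=0$, this gives priors in $\mathcal G$ whose context laws have squared Hellinger distance at most $2/M$, while using one Bayes rule in place of the other costs at least $M^{-1/2-o(1)}$.

## 5 Conclusion and Limitations

**Conclusion.** Minimum-norm estimates determine the in-context Bayes rule of a sub-Gaussian prior, and they attain the optimal exponent for the target risk. A nondegenerate source makes the pooled rule easier to learn from contexts. A learner that stores only mLSEs receives at most part of this gain.

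**Limitations.** The factors $M^{o(1)}$ depend on the dimensions, and we do not claim that the net search is efficient. The proofs use isotropic Gaussian designs, and the value $1/\sqrt2$ reflects their tails. The rates are worst-case over $\mathcal G$, so parametric subclasses can be learned faster. The exponents above $1/2$ use knowledge of the source.

## A PROOFS

**Outline.** Sections A.1 and A.2 invert the mLSE law. Section A.3 turns the resulting Fourier bound into a risk bound. Sections A.4 and A.5 prove the upper and lower bounds of Theorem 10.

### A.1 Proof of Lemmas 5 and 6

*Proof of Lemma 5.* Write $X=AV^\top$ with $A=(XX^\top)^{1/2}$. By rotational invariance, $V$ is a uniform orthonormal $n$-frame independent of $A$. With $P=VV^\top$, we have $Z=Pw+VA^{-1}\varepsilon$.

For fixed $a\ne0$, the ratio $|a|^2/a^\top(XX^\top)^{-1}a$ has law $\chi_q^2$ (Muirhead, 1982, Theorem 3.2.12). Given $V$, the characteristic function of $VA^{-1}\varepsilon$ is therefore $\mathbb E_S\exp(-\sigma^2|P\xi|^2/(2S))$. This is also the characteristic function of $P$ applied to an independent draw from $k$.

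Finally, $\mathbb E_S\exp(-\sigma^2|\xi|^2/(2S))$ increases with $q$. For $q=1$ it is the Cauchy characteristic function $e^{-\sigma|\xi|}$. □

**Proof idea for Lemma 6.** A finite difference of $m_\ell$ solves a second-order recurrence. We construct another solution of polynomial size and compute their determinant exactly. Since the determinant is at least inverse polynomial, two consecutive values of the first solution cannot both be very small.

*Proof of Lemma 6.* Put $x=1-t^2$, $\alpha=(d-1)/2>1$, and $h=(n+1)/2\ge1$. The polynomial $u_1=g_\ell$ solves

$$\mathcal Lu:=xu''-(d-1)tu'+\ell(\ell+d-2)u=0.$$

*Step 1: a second solution.* With $t=\cos\theta$, the equation reads
$$u_{\theta\theta}+(d-2)\cot\theta\,u_\theta+\ell(\ell+d-2)u=0.$$
Since $|g_\ell|\le1$, Bernstein's inequality gives $u_1\ge1/2$ for $\theta\le\theta_0:=1/(2\ell+2)$. On this interval define

$$u_2=(d-3)\,u_1\int_\theta^{\theta_0}\frac{d\theta'}{g_\ell(\cos\theta')^2\sin^{d-2}\theta'},$$

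and continue $u_2$ as a solution up to $\theta=\pi/2$. As $t\to1$, we have $x^{\alpha-1}u_2\to1$ and $x^\alpha u_2'=O(1)$. On $(0,\theta_0]$ we have $|x^{\alpha-1}u_2|\le C$.

At $\theta_0$, we have $u_2=0$ and $|\partial_\theta u_2|\le C(1+\ell)^{d-2}$. The energy $u_\theta^2+\ell(\ell+d-2)u^2$ has derivative $-2(d-2)\cot\theta\,u_\theta^2\le0$. The bound on $\partial_\theta u_2$ therefore persists up to $\pi/2$, and

$$|x^{\alpha-1}u_2(t)|\le C(1+\ell)^{d-2}\qquad(0\le t<1).\tag{2}$$

*Step 2: the determinant.* For $\operatorname{Re}p>-1$, set

$$J_i(p)=\int_0^1t^px^{h+\alpha-2}u_i\,dt,\qquad D(p)=J_1(p)J_2(p+2)-J_1(p+2)J_2(p).$$

Direct differentiation gives, for a coefficient $B(p)$ independent of $t$,

$$\mathcal L(t^px^h)=x^{h-1}\big[p(p-1)t^{p-2}+B(p)t^p+(p+2h-\ell)(p+2h+\ell+d-2)t^{p+2}\big].$$

Integrate against $x^{\alpha-1}u_i$. The result is the boundary term $[x^\alpha(u_i(t^px^h)'-u_i't^px^h)]_0^1$, which vanishes for $\operatorname{Re}p>1$. Thus $J_1$ and $J_2$ satisfy the same three-term recurrence. Eliminating $B$ and shifting $p$ by two gives

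$$(p+1)(p+2)D(p)=(p+2h+2-\ell)(p+2h+\ell+d)D(p+2).\tag{3}$$

If $a>0$ and $v$ is bounded with $v(1^-)=1$, then $\int_0^1t^{p+2N}x^{a-1}v\,dt\sim\frac12\Gamma(a)N^{-a}$ as $N\to\infty$. Write $J_i(p+2)=J_i(p)-\tilde J_i(p)$, where $\tilde J_i$ has an extra factor $x$ in its integrand. Then $D=\tilde J_1J_2-J_1\tilde J_2$, so for fixed $p$ and $\ell$,

$$D(p+2N)\sim c_0N^{-2h-\alpha},\qquad c_0=\tfrac14(\alpha-1)\Gamma(h)\Gamma(h+\alpha-1)>0.$$

Iterating (3) $N$ times and letting $N\to\infty$ yields

$$D(p)=c_0\,\frac{\Gamma(\frac{p+1}2)\,\Gamma(\frac{p+2}2)}{\Gamma(\frac{p+2h+2-\ell}2)\,\Gamma(\frac{p+2h+\ell+d}2)}.\tag{4}$$

*Step 3: a uniform lower bound.* Take $p=n-\frac12+i\tau$, and put $\zeta=(\ell-p-2h)/2$ and $a=(4n+d+1)/2$. The denominator in (4) is $\Gamma(1-\zeta)\Gamma(\bar\zeta+a)$. By reflection, its reciprocal has modulus

$$\frac{|\sin\pi\zeta|}{\pi}\,\frac{|\Gamma(\bar\zeta)|}{|\Gamma(\bar\zeta+a)|}.$$

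Since $\operatorname{Re}\zeta\in\frac14+\frac12\mathbb Z$, we have $|\sin\pi\zeta|\ge\frac12e^{\pi|\tau|/2}$. Stirling's formula bounds the gamma ratio below by $c(1+|\zeta|)^{-a}$, uniformly on $\operatorname{Re}\zeta\ge-n-\frac14$. It also bounds the modulus of the numerator in (4) below by $ce^{-\pi|\tau|/2}$. Hence $|D(p)|\ge c(1+\ell+|\tau|)^{-a}$.

By (2), both values of $J_2$ in $D(p)$ are $O((1+\ell)^{d-2})$. It follows that

$$|J_1(p)|+|J_1(p+2)|\ge c(1+\ell+|\tau|)^{-a-d+2}.$$

The density of $t$ is proportional to $t^{n-1}x^{(d-n-2)/2}$. Thus $J_1(p)$ is a constant multiple of $\mathbb E[t^{1/2+i\tau}(1-t^2)^{n-1}g_\ell(t)]$. Expanding the power expresses $J_1(p)$ and $J_1(p+2)$ as fixed linear combinations of the $n+1$ multipliers in the lemma. □

### A.2 Proof of Proposition 7 and Corollary 8

We pass over the zeros of $m_\ell$ with a subharmonic division argument from the theory of convolution equations (cf. Hörmander, 1962).

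*Proof of Proposition 7.* Let $\Psi$ be a spherical harmonic of degree $\ell$. The function $F(s)=\int|u|^s\Psi(u/|u|)\,d\mu(u)$ is bounded and holomorphic on $0<\operatorname{Re}s<1$.

For fixed $u$, the vector $Pu$ has length $t|u|$ and makes an angle with $u$ whose cosine is $t$. Its law is invariant under rotations fixing $u$. The Funk–Hecke formula therefore gives

$$m_\ell(s)F(s)=\int|z|^s\Psi(z/|z|)\,d\mathcal P\mu(z).$$

Let $I=\int(1+|z|^{2\epsilon})\,d|\mathcal P\mu|$, and let $D_0$ be the open disc with center $\epsilon+i\tau$ and radius $\epsilon$. On $D_0$ we have $|m_\ell F|\le\|\Psi\|_\infty I$.

Let $s_1$ be a maximizing point in Lemma 6. The disc with center $s_1$ and radius $\operatorname{Re}s_1$ contains $D_0$. The function $-\log|m_\ell|$ is nonnegative and superharmonic on this larger disc. Its area mean over $D_0$ is consequently at most

$$(\operatorname{Re}s_1/\epsilon)^2\,\big(-\log|m_\ell(s_1)|\big)\le C\log(2+\ell+|\tau|).$$

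The sub-mean inequality for $\log|F|$ on $D_0$ now gives

$$|F(\epsilon+i\tau)|\le(2+\ell+|\tau|)^C\,\|\Psi\|_\infty I.\tag{5}$$

Expand $|u|^{-\epsilon}\varphi(u)$ in orthonormal spherical harmonics and a Fourier integral in $\log|u|$. For even $r$, integration by parts bounds the coefficients by $C\|\varphi\|_{C^r}(1+\ell+|\tau|)^{-r}$. The number of degree-$\ell$ harmonics and their sup norms grow polynomially in $\ell$. For large $r$, we may therefore integrate term by term and sum (5). □

*Proof of Corollary 8.* Since $[f]\le2$, it suffices to prove $[f]\le C\delta^{1-6\epsilon}$ whenever $\|\mathsf Z_f\|_1\le\delta$ and $0<\delta\le1/2$. Put $\mu=f*k$, so that $\mathcal P\mu=\mathsf Z_f$. Each moment is uniformly bounded on $\mathcal G$, and hence

$$|\partial^a\mu(u)|\le C_a(1+|u|)^{-d-q-|a|}\tag{6}$$

for every multi-index $a$. Since $q\ge2$, the first moment of $|\mathsf Z_f|$ is bounded. Hölder's inequality gives $\int|z|^{2\epsilon}d|\mathsf Z_f|\le C\delta^{1-2\epsilon}$.

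Take $r$ from Proposition 7 and set $R=\delta^{-\epsilon/r}$. Split $\int e^{i\xi^\top u}d\mu$ with a smooth dyadic partition of unity.

- The piece supported in a ball of radius $O(\delta)$ contributes $O(\delta^d)$.
- There are $O(\log(1/\delta))$ annuli with radii between constant multiples of $\delta$ and $R$. Rescaling each one and applying Proposition 7 bounds its contribution by $C(1+R|\xi|)^r\delta^{1-4\epsilon}$.
- By (6) and $A$ integrations by parts, the exterior piece contributes at most $C_A(R|\xi|)^{-A}$.

Fix an integer $A\ge2r/\epsilon$, so that $R^{-A/2}\le\delta$. Lemma 5 gives

$$e^{-\sigma|\xi|}|\Phi(\xi)|\le C\delta^{1-6\epsilon}\tag{7}$$

for $R^{-1/2}\le|\xi|\le\sigma^{-1}\log(1/\delta)$. For larger $|\xi|$, (7) follows from $|\Phi|\le2$.

If $|\xi|<R^{-1/2}$, take the $A$th forward difference of $\Phi$ at $\xi$, with step $R^{-1/2}$ directed away from the origin. It is $O(R^{-A/2})=O(\delta)$, because the $A$th derivatives of $\Phi$ are bounded. Every node other than $\xi$ has norm in $[R^{-1/2},A+1]$ and satisfies (7). So (7) also holds at $\xi$. □

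### A.3 Proof of Theorem 3

For $f=G-G'$ and $\Sigma\succeq0$, write

$$E_f=|p_f|+|N_f|,\qquad W=1+\|X\|+|y|,\qquad Q_\Sigma=y^\top(X\Sigma X^\top+\sigma^2I_n)^{-1}y.$$

The Gaussian source satisfies

$$c(1+\|X\|)^{-n}e^{-Q_{\Sigma_s}/2}\le p_{\mathcal N(0,\Sigma_s)}\le Ce^{-Q_{\Sigma_s}/2}.\tag{8}$$

**Lemma 12 (Posterior bounds).** *In the setting of Theorem 3, $p_G\le Ce^{-Q_{\lambda I}/2}$ and $|w_H|\le CW$. For every $t\in[0,1]$,*

$$|w_H-w_{H'}|^2p_H\le CW^2E_f^{1+t}p_H^{-t}.\tag{9}$$

*Proof.* For every $a\in\mathbb R^n$, we have $\phi_\sigma(y-Xw)\le C\exp(-a^\top(y-Xw)+\sigma^2|a|^2/2)$. Integrating against $G$ and optimizing in $a$ proves the first bound.

Jensen's inequality gives $p_H\ge e^{-CW^2}$. For small $c$, we also have $\int e^{c|w|^2}dH\le C$. Applying Jensen's inequality to the posterior yields $e^{c|w_H|^2}\le C/p_H$, which proves the second bound.

Finally, $w_H-w_{H'}=(N_{H-H'}-w_{H'}p_{H-H'})/p_H$, and $H-H'$ is $f$ or $(1-\nu)f$. Hence $|w_H-w_{H'}|\le CW\min(1,E_f/p_H)$, which implies (9). □

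The next lemma uses complex interpolation, a tool applied to moduli of continuity in mixture models by Polyanskiy & Wu (2019).

**Lemma 13 (From frequencies to contexts).** *If $0<\kappa<1$ and $v>\lambda/(1-\kappa)$, then*
$$E_f\le C[f]^\kappa(1+\|X\|)^n\exp\big(\tfrac12\kappa^2\|X\|^2-\tfrac12Q_{vI}\big).$$

*Proof.* Fix real vectors $\xi$ and $\eta\ne0$. Apply the three-lines theorem to $\Phi(\xi+z\eta/|\eta|)e^{-\epsilon z^2}$ on the strip $0\le\operatorname{Im}z\le|\eta|/(1-\kappa)$. Its modulus is at most $C[f]e^{\sigma|\xi|}$ on the lower edge. By Assumption 1, it is at most $4\exp((\lambda/2+\epsilon)|\eta|^2/(1-\kappa)^2)$ on the upper edge. Evaluating at $z=i|\eta|$ gives

$$|\Phi(\xi+i\eta)|\le C[f]^\kappa\exp\Big(\kappa\sigma|\xi|+\frac{\lambda+2\epsilon}{2(1-\kappa)}|\eta|^2\Big).$$

This extends to $\eta=0$ by continuity. For small $\epsilon$, Cauchy's estimate then bounds $|\Phi|+|\nabla\Phi|$ by $C[f]^\kappa e^{\kappa\sigma|\xi|+v|\eta|^2/2}$.

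Fourier inversion gives

$$p_f=(2\pi)^{-n}\int e^{-ia^\top y-\sigma^2a^\top a/2}\,\Phi(X^\top a)\,da,$$

and the same formula with $-i\nabla\Phi$ gives $N_f$. Shift the contour by $-i(vXX^\top+\sigma^2I)^{-1}y$ to obtain

$$E_f\le C[f]^\kappa e^{-Q_{vI}/2}\int_{\mathbb R^n}e^{\kappa\sigma\|X\||a|-\sigma^2|a|^2/2}\,da.$$

Completing the square in $|a|$ proves the claim. □

*Proof of Theorem 3.* A polynomial in $\|X\|$ times $e^{a\|X\|^2}$ has finite expectation when $a<1/2$. Lemma 13 therefore gives $\mathbb E_X\int W^2E_f\,dy\le C[f]^\kappa$ for every $\kappa<1$. With Corollary 8, this proves the upper bound in (a). The lower bound holds because $Z$ is a function of the context. Using (9) with $t=0$ also proves (b) for $b\le1$.

Now suppose $b>1$ and $\kappa<\gamma_{\rm mLSE}(b)$. Put $\beta=b\lambda$. The condition $\kappa<1-1/(2b)$ permits $v=2\beta$ in Lemma 13. Since $Q_{\Sigma_s}\le Q_{\beta I}$, diagonalizing $XX^\top$ shows that

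$$2Q_{2\beta I}-Q_{\Sigma_s}\ge c|y|^2(1+\|X\|)^{-4}.$$

Apply (9) with $t=1$, bound $p_H$ below using (8), and integrate over $y$:

$$\mathcal E_H(w_{H'})\le C[f]^{2\kappa}\,\mathbb E\big[(1+\|X\|)^Ce^{\kappa^2\|X\|^2}\big].$$

The expectation is finite because $\kappa<1/\sqrt2$. The admissible range of $\kappa$ is open, so Corollary 8 completes the proof. □

### A.4 Upper bounds in Theorem 10

From now on, $M$ is large and $L=\log M$. The Hellinger distance is $\mathsf h(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. Let $\mathcal B=\{\|X\|\le L,\ |y|\le L^3\}$. Uniformly over target and pooled priors, a context lies outside $\mathcal B$ with probability at most $Ce^{-cL^2}$.

The first step is the standard entropy argument for normal mixtures (Ghosal & van der Vaart, 2001).

**Lemma 14 (Stage 1 accuracy).** *For either record type, with probability at least $1-2M^{-2}$, the fitted and true record laws have Hellinger distance at most $\delta_M:=M^{-1/2}L^C$.*

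*Proof.* Restricting the integral defining $p_G$ to $|w|\le L$ changes it by at most $Ce^{-cL^2}$. On $\mathcal B$, the exponent $|y-Xw|^2/(2\sigma^2)$ is then $O(L^6)$. Taylor expansion approximates $p_G$ on $\mathcal B$ to within $M^{-5}$ by a polynomial in $(X,y)$ of degree $O(L^6)$.

These polynomials lie in a bounded ball, for the sup norm on $\mathcal B$, of a space of dimension $L^{O(1)}$. Cover the ball at radius $M^{-5}$ and choose one prior for each occupied cell. This produces an $M^{-3}$-net of context laws, so $\log|\mathcal G_M|\le L^{O(1)}$.

Let $G_0$ be the net point nearest to $G$. Their pooled record laws are within $M^{-3}$ in total variation. Under $\bar G_0$, a competitor at Hellinger distance $\mathsf h$ has likelihood at least that of $G_0$ with probability at most $e^{-M\mathsf h^2/2}$. This is Markov's inequality for the square root of the likelihood ratio. A union bound proves the claim under $\bar G_0$ with failure probability $M^{-2}$. Passing to $\bar G$ changes probabilities by at most $M^{-2}$ and distances by at most $M^{-3/2}$. □

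By Lemma 12, the risk of the estimator is always bounded, so the failure event contributes $O(M^{-2})$. On its complement, put $f=G-\hat G$.

*mLSE rate.* For either record type, $\|\mathsf Z_f\|_1\le2\delta_M/(1-\nu)$. Theorem 3(b) gives the rate $M^{-\gamma_{\rm mLSE}(b)+o(1)}$. This also settles contexts when $b=0$.

*Context rate for $b>0$.* Put $b_1=\min(b,1)$. Obtain $\Lambda$ from $\Sigma_s$ by raising every eigenvalue below $\lambda$ to $\lambda$. Then $b_1\Lambda\preceq\Sigma_s$, so $Q_{\Sigma_s}\le Q_\Lambda/b_1$. By (8) and Lemma 12, both pooled densities are at most $Ce^{-Q_\Lambda/2}$. Lemma 14 therefore implies

$$\int p_f^2\,\omega^{-2}\,dX\,dy\le C\delta_M^2,\qquad\omega:=e^{(\|X\|^2-Q_\Lambda)/4}.$$

Fix $\epsilon>0$ and consider a ball of radius $\rho=M^{-\epsilon}$ centered in $\mathcal B$. The weight $\omega$ varies by a bounded factor on this ball. Each derivative of $p_f$ in $(X,y)$ is uniformly bounded. Comparing $p_f$ with its Taylor polynomial of degree $j$, and using equivalence of norms on such polynomials, gives at the center

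$$|p_f|+|\nabla p_f|\le C_j\big(\rho^{-K}\delta_M\,\omega+\rho^j\big),\qquad K=1+n(d+1)/2.$$

Choose $j\ge3/\epsilon$. To bound $N_f$, use the identity

$$\partial_{y_l}(N_f)_i=-\partial_{X_{li}}p_f.$$

Integrate it radially outward in $y$ up to $|y|=L^3$, where $|N_f|\le M^{-3}$ by Lemma 12. The weight $\omega$ decreases along this ray. Thus, at each point of $\mathcal B$, either $E_f\le M^{-2}$ or $E_f\le L^CM^{-1/2+K\epsilon}\omega$.

By (9) with $t=0$, points of the first kind contribute $M^{-2+o(1)}$ to the risk. For the others, take $t=b_1/(2-b_1)$ and use (8). Including the Gaussian density of $X$, the risk integrand is at most

$$L^CM^{-(1+t)/2+2K\epsilon}\exp\Big(-\frac{1-t}4\|X\|^2-\frac{1+t}4Q_\Lambda+\frac t2Q_{\Sigma_s}\Big).$$

The exponential is at most one, because $(1+t)/4=t/(2b_1)$. The volume of $\mathcal B$ is $L^{O(1)}$, and its complement contributes $O(e^{-cL^2})$ by Lemma 12. Since $(1+t)/2=1/(2-b_1)$ and $\epsilon$ is arbitrary, the bound follows. □

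### A.5 Lower bounds in Theorem 10

We use Le Cam's two-point method in the following form. Let $\mathsf R$ denote the record law, either $\mathsf C$ or $\mathsf Z$.

**Lemma 15 (Two priors).** *Suppose $G_\pm=G_c\pm f\in\mathcal G$, $|f|\le G_c/2$, and*
$$\mathcal I_{\mathsf R}:=\int\frac{(d\mathsf R_f)^2}{d\mathsf R_{G_c}}\le\frac1M.$$
*Let $H$ be $G_c$ or $\bar G_c$, according to the risk. Then the minimax risk is at least $c\,\mathcal S$, where*
$$\mathcal S:=\mathbb E_X\int\frac{|N_f-w_Hp_f|^2}{p_H}\,dy.$$

*Proof.* The squared Hellinger distance between $\mathsf R_{G_+}$ and $\mathsf R_{G_-}$ is at most $2\mathcal I_{\mathsf R}$. Adding a common source does not increase it. The two sample laws therefore have affinity at least $(1-1/M)^M$, and their overlap is bounded below.

The evaluation priors are $H_\pm=H\pm af$, with $a=1$ or $a=1-\nu$. They satisfy $p_{H_\pm}\ge p_H/2$ and

$$w_{H_+}-w_{H_-}=\frac{2ap_H(N_f-w_Hp_f)}{p_H^2-a^2p_f^2}.$$

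Thus $\mathcal E_{H_+}(\hat w)+\mathcal E_{H_-}(\hat w)\ge a^2\mathcal S$ for every map $\hat w$. Integrating over the overlap proves the claim. □

By Lemma 5 and data processing,

$$\mathcal I_{\mathsf Z}\le\int\frac{(f*k)^2}{G_c*k}.\tag{10}$$

Rotate coordinates so that $e_1$ is an eigenvector for the smallest eigenvalue of $\Sigma_s$.

**The cylinder.** Fix $\vartheta\in[0,1)$ and set

$$r=L^{1/4},\qquad\rho=\sqrt{2\lambda\vartheta L}+r,\qquad m_1=\tfrac13e^{-(\rho+r+1)^2/(2\lambda)}=M^{-\vartheta+o(1)}.$$

Let $D$ be the ball of radius $r$ about $\rho e_1$ in $\operatorname{span}(e_1,\dots,e_n)$. Let $F$ be uniform on $D$ with total mass $m_0\in[M^{-2},m_1]$, and let $F^\pm$ be its translates by $\pm e_d$. Let $U$ be the uniform probability on the wall $\partial D+[-1,1]e_d$, where $\partial D$ is the relative boundary. Define

$$G_c=(1-2m_0-m_1)\delta_0+F^++F^-+m_1U,\qquad f=\tfrac12(F^+-F^-).$$

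Under $G_\pm$, the mass away from the origin is at most $3m_1$ and lies within radius $\rho+r+1$. Their moment generating functions are therefore at most $1+e^{\lambda|\eta|^2/2}$. So $G_\pm\in\mathcal G$.

*Separation.* Consider the set

$$\big\|X-L^{3/8}[I_n\ \ 0]\big\|\le L^{-3},\qquad|y-\rho L^{3/8}e_1|\le1.$$

Its measure, Gaussian in $X$ and Lebesgue in $y$, is $M^{-o(1)}$. On this set, $m_0L^{-C}\le p_F\le Cm_0$. Since $|Xe_d|\le L^{-3}$, we also have $p_{F^\pm}=(1+O(L^{-2}))p_F$. It follows that

$$(N_f)_d=(1+O(L^{-2}))p_F,\qquad p_f=O(L^{-2})p_F.$$

Lemma 12 gives $|w_H|=O(L)$, so $|N_f-w_Hp_f|\ge p_F/2$.

For $w$ at the origin or on the wall, $|y-Xw|\ge L^{5/8}/2$. These points contribute $O(e^{-cL^{5/4}})$ to $p_H$. If $H$ contains the source, Cauchy–Schwarz gives

$$Q_{\Sigma_s}\ge\frac{y_1^2}{(X\Sigma_sX^\top)_{11}+\sigma^2}=\frac{(1+o(1))\rho^2L^{3/4}}{b\lambda L^{3/4}+\sigma^2}.$$

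By (8), the source contributes at most $M^{-\vartheta/b+o(1)}$ when $b>0$, and $O(e^{-cL^{5/4}})$ when $b=0$. Hence

$$\mathcal S\ge M^{-o(1)}\frac{m_0^2}{m_0+M^{-\vartheta/b}},\tag{11}$$

where the second term in the denominator is omitted if $b=0$.

*Information in an mLSE.* We have $G_c*k\ge k/2$ and $k(u-w)\le C(1+|w|)^{d+q}k(u)$. Thus (10) gives $\mathcal I_{\mathsf Z}\le m_0^2L^C$. Take $\vartheta=1/2$ and $m_0=\min(m_1,M^{-1/2}L^{-C})=M^{-1/2+o(1)}$. Lemma 15 and (11) yield

$$\mathfrak R_M^{\rm mLSE}\ge M^{-1+1/(2\max(b,1))-o(1)}.\tag{12}$$

*Information in a context.* For almost every $X$, the images of $F^+$ and $F^-$ under $X$ have the same constant density on the ellipsoids $XD\pm Xe_d$. The image of $f$ is therefore carried by their symmetric difference, and it has total variation at most $m_0$.

If $z$ lies in this symmetric difference, the segment $z+[-1,1]Xe_d$ has one endpoint inside $XD$ and one outside. It meets $X\partial D$, so $z$ is the image of a wall point. Minkowski's inequality gives

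$$\int\frac{p_f^2}{p_{G_c}}\,dy\le\frac{m_0^2}{m_1}\sup_{w_0\in\text{wall}}\int\frac{\phi_\sigma(y-Xw_0)^2}{p_U}\,dy.$$

The ball of radius $(1+\|X\|)^{-1}$ about $w_0$ has $U$-mass at least $c\,r^{-n}(1+\|X\|)^{-n}$. For $w$ in this ball,

$$\int\frac{\phi_\sigma(y-Xw_0)^2}{\phi_\sigma(y-Xw)}\,dy=e^{|X(w-w_0)|^2/\sigma^2}\le C.$$

Restricting $U$ to the ball and using convexity of $1/p$ bounds the supremum by $Cr^n(1+\|X\|)^n$. Thus $\mathcal I_{\mathsf C}\le L^Cm_0^2/m_1$.

For $b<1$, take $\vartheta=b/(2-b)$ and $m_0=L^{-C}\sqrt{m_1/M}=M^{-1/(2-b)+o(1)}$. Since $\vartheta<1$, we have $m_0\le m_1$. Lemma 15 and (11) give

$$\mathfrak R_M^{\rm ctx}\ge M^{-1/(2-b)-o(1)}.\tag{13}$$

**The oscillation.** As in lower bounds for deconvolution (Fan, 1991), we next perturb a smooth prior at high frequency. For a scalar $\xi>0$, take

$$G_c=\mathcal N(0,\lambda I_d),\qquad df=\tfrac12\sin(\xi w_1)\,dG_c.$$

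Then $G_\pm\le\frac32G_c$, so $G_\pm\in\mathcal G$.

*Information in an mLSE.* Condition on $S$ in the definition of $k$, and put $v=\sigma^2/S$. The modulus of $f*\mathcal N(0,vI)$ is at most the density of $\mathcal N(0,(\lambda+v)I)$ times

$$\exp\Big(-\frac{\sigma^2\xi^2}{2(S+\sigma^2/\lambda)}\Big)\le Ce^{-\kappa\sigma\xi+\kappa^2S/2},\qquad0<\kappa<1.$$

The inequality is the arithmetic–geometric mean inequality. That Gaussian density has norm at most $C(1+v)^{q/4}$ in $L^2(du/k(u))$, and $G_c*k\ge ck$. By (10) and Minkowski's inequality,

$$\sqrt{\mathcal I_{\mathsf Z}}\le Ce^{-\kappa\sigma\xi}\,\mathbb E\big[(1+S^{-1})^{q/4}e^{\kappa^2S/2}\big]\le Ce^{-\kappa\sigma\xi}.$$

Choose $\sigma\xi=L/(2\kappa^2)$. Then $\mathcal I_{\mathsf Z}\le CM^{-1/\kappa}\le1/M$.

*Separation.* Under $G_c$, the posterior is $\mathcal N(\bar w,V)$, with $V=(\lambda^{-1}I+\sigma^{-2}X^\top X)^{-1}$ and $\bar w=\sigma^{-2}VX^\top y$. Its characteristic function gives

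$$N_f-w_Hp_f=\tfrac12p_{G_c}e^{-\xi^2V_{11}/2}\big[(\bar w-w_H)\sin(\xi\bar w_1)+\xi Ve_1\cos(\xi\bar w_1)\big].\tag{14}$$

Put $s=\sqrt2\,\sigma\xi$. Restrict to $\|X-\sqrt s\,e_1e_1^\top\|\le L^{-1}$ and $|y|\le L^{-3}$, a set of measure at least $e^{-s/2}L^{-C}$.

On this set, $\xi|\bar w|=O(L^{-3/2})$ and $|w_H|=O(L^{1/2})$. Also $\xi V_{11}\ge\xi/(V^{-1})_{11}\ge c$. The bracket in (14) therefore has norm at least $c$. The posterior variance $V_{11}$ is at most the mean squared error of the estimator $Y_1/\sqrt s$, so $V_{11}\le(\sigma^2+\lambda L^{-2})/s$. Finally, $p_{G_c}\ge L^{-C}$ and $p_H\le C$. We obtain

$$\mathcal S\ge L^{-C}e^{-s/2-\sigma^2\xi^2/s}=L^{-C}e^{-\sqrt2\sigma\xi}=L^{-C}M^{-1/(\sqrt2\kappa^2)}.$$

Since $\kappa<1$ is arbitrary, $\mathfrak R_M^{\rm mLSE}\ge M^{-1/\sqrt2-o(1)}$. Together with (12), this matches the mLSE upper bound for every $b$.

For contexts with $b\ge1$, take $\xi=1$ and multiply $f$ by $M^{-1/2}$. Data processing gives $\mathcal I_{\mathsf C}\le1/(4M)$. The right side of (14) is continuous and nonzero at $y=0$, so $\mathcal S\ge c/M$. Together with (13), this completes the proof of Theorem 10. □
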